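# A Short Proof of Acceleration for Non-Reversible Anchored Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Wang, Wang and Zhu showed that adding a circulation to anchored Langevin dynamics never lowers the exponential rate of convergence in total variation, either on $\mathbb R^d$ or on a bounded domain with normal reflection. To pass from $L^2$ decay to a fixed starting point, they use the parabolic Harnack inequality in the first case and boundary Hölder estimates in the second. We replace both by one linear differential inequality, obtained from a single application of Sobolev's inequality. The proof treats the two cases together and does not use the transition density.

## 1. Introduction

Suppose that one wishes to draw samples from
$$
\pi(dx)=Z^{-1}e^{-U(x)}\,dx,\qquad x\in E,
$$
where $E=\mathbb R^d$, or $E=\overline K$ for a bounded domain $K$. The potential $U$ may be non-differentiable, and $\pi$ may have heavy tails.

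*Anchored Langevin dynamics* [8] and its reflected version [17] are reversible diffusions designed for such targets. They differentiate only a smooth reference potential $U_0$. Ali, Wang, Wang and Zhu [1] add a circulation of strength $\alpha$, obtaining *non-reversible anchored Langevin dynamics* (NALD) and its reflected counterpart (NRALD). Their convergence theorem [1, Theorems 3.2 and 3.3] says that the exponential rate $\rho_\alpha$ in *total variation* (TV) satisfies $\rho_\alpha\ge\rho_0$. This is the theorem we reprove. Their results on large deviations and asymptotic variance are separate from it and are not treated here.

The proof in [1] follows Hwang, Hwang-Ma and Sheu [9], as does the earlier work [6] on reflected diffusions. It has three steps:

- A TV rate for the reversible process gives a Poincaré inequality.
- The Poincaré inequality gives $L^2$ decay for every $\alpha$.
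- The $L^2$ decay gives TV decay from each starting point.

The first two steps quote results of Röckner and Wang [15] and Stannat [16]. The difficulty is in the third, because a point mass has no $L^2$ density. There the known proofs start from the transition density and estimate it by Trudinger's Harnack inequality [18] on $\mathbb R^d$, or by Lieberman's boundary regularity theory [11] on $K$.

We keep these three steps and contribute the following.

1. We prove the third step by differentiating one weighted $L^2$ norm (Lemma 3.1). At time zero the weight vanishes on the support of the initial law, and at time one it equals $1$ everywhere. The norm therefore starts from zero, however concentrated the initial law is. No iteration or boundary analysis is needed.
2. We prove the other two steps, and the invariance of $\pi$, directly. The only analytic results quoted are Sobolev's inequality and the solvability of Kolmogorov's equation for smooth data on a bounded domain.

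The estimate in Lemma 3.1 is known: it follows from the Harnack argument in [9], or from Moser's iteration [13]. Our contribution is the short proof, whose ingredients also have precedents. Combining a mass bound with an energy identity is Nash's idea [14], and on $K$ our argument is a variant of his; see [4] for its use with an incompressible drift and Neumann conditions. Time-dependent weights in energy estimates appear in Aronson [2] and Grigor'yan [7]. Raising a cutoff to a high power, so that Hölder's inequality absorbs its derivatives, is familiar from nonlinear equations [12]. Weighted Nash inequalities [3] also give non-uniform kernel bounds, but they assume a symmetric semigroup, a Lyapunov function and a global weighted inequality, none of which is needed here.

Section 2 states the theorem and establishes invariance. Section 3 proves the theorem, Section 4 gives an example concerning the endpoint rate, and Section 5 concludes.

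## 2. Main Results

### 2.1. Unconstrained and reflected dynamics

Let $d\ge2$. Given a matrix field $J$ and a stream potential $\psi$, put
$$
a=e^{U-U_0},\qquad c=e^UJ\nabla\psi,\qquad b_\alpha=-a\nabla U_0+\alpha c .
$$
NALD and NRALD are the solutions of
$$
dX_t=b_\alpha(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t-n(X_t)\,dL_t. \tag{2.1}
$$
Here $n$ is the outward unit normal and $L$ is the boundary regulator. The last term is absent on $\mathbb R^d$. The following assumption covers the setting of [1].

**Assumption 2.1.** The potential $U$ is locally Hölder continuous, and $U_0,\psi\in C^2(E)$. The field $J$ is $C^1$, skew-symmetric and divergence-free. In the reflected case $K$ is bounded and connected, $\partial K$ is $C^{2,\delta}$ for some $\delta>0$, and $c\cdot n=0$ on $\partial K$. Equation (2.1) is well posed and nonexplosive for the given $\alpha$ and for $\alpha=0$.

We also write $\pi$ for the density. The coefficients $\pi a=Z^{-1}e^{-U_0}$ and $\pi c=Z^{-1}J\nabla\psi$ are $C^1$, and
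$$
Z\,\nabla\cdot(\pi c)=\sum_{i,j}\big(\partial_iJ_{ij}\,\partial_j\psi+J_{ij}\,\partial_{ij}\psi\big)=0 .
$$
The generator is $\mathcal L_\alpha=\mathcal S+\alpha\mathcal A$, where
$$
\mathcal Su=\pi^{-1}\nabla\cdot(\pi a\nabla u),\qquad \mathcal Au=c\cdot\nabla u .
$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. We set
$$
\mathcal E(u,v)=\int a\,\nabla u\cdot\nabla v\,d\pi,\qquad P_tf(x)=\mathbb E^xf(X_t),\qquad Q_tf=P_tf-\pi(f).
$$

### 2.2. The acceleration theorem

Call $r\ge0$ an *$L^2$ rate* if, for some constant $C$,
$$
\|Q_tf\|\le Ce^{-rt}\|f\|\qquad\text{for all } t\ge0,\ f\in L^2(\pi). \tag{2.2}
$$
Call it a *TV rate* if, for some locally bounded function $g$,
$$
\mathrm{TV}(P_t(x,\cdot),\pi):=\sup_{|f|\le1}|Q_tf(x)|\le g(x)e^{-rt}\qquad\text{for all } t\ge0,\ x\in E. \tag{2.3}
$$
Let $\lambda_\alpha$ and $\rho_\alpha$ be the suprema of the $L^2$ rates and the TV rates, respectively.

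**Theorem 2.2.** *Under Assumption 2.1, the measure $\pi$ is invariant and*
$$
\rho_\alpha\ \ge\ \lambda_\alpha\ \ge\ \lambda_0\ =\ \rho_0. \tag{2.4}
$$
*The bound (2.3) holds for $r=\rho_0$, for every $r<\rho_\alpha$, and for every $L^2$ rate $r$. If $E=\overline K$, then $g$ can be taken constant, $\lambda_0>0$, and the TV rates are exactly the $L^2$ rates.*

In particular, $\rho_\alpha\ge\rho_0>0$ under the spectral gap assumption $\lambda_0>0$ of [1].

**Remark 2.3.** In [1] the bound (2.3) is written with $r=\rho_\alpha$. A supremum of rates need not be a rate, however. Section 4 gives an example that meets the hypotheses of [1, Theorem 3.2] and in which the bound fails at $r=\rho_\alpha$. The proofs in [1] treat $\lambda_\alpha$ as attained and give the bound at $r=\lambda_\alpha$. Whenever $\lambda_\alpha$ is attained, Theorem 2.2 gives that bound too, and on $\overline K$ this rate equals $\rho_\alpha$.

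### 2.3. Kolmogorov equations and invariance

We compute on a bounded domain $D$, with a stopping time $\tau$.

- In the reflected case, $D=K$, $\tau=\infty$, and the boundary condition is $\partial_nu=0$.
- In the unconstrained case, $D$ is a large centered ball $B_N$, $\tau$ is the exit time from $D$, and the boundary condition is $u=0$. Functions on $D$ are extended by zero.

Put $P^D_tf(x)=\mathbb E^x[f(X_t);\,t<\tau]$. For bounded $f$, nonexplosion gives $P_t^Df\to P_tf$ boundedly and pointwise as $N\to\infty$. In the reflected case $P^D_t=P_t$, and this limit is simply omitted.

Let $\mathcal D$ consist of the functions in $C^2(\overline D)$ that satisfy the boundary condition. The divergence theorem gives
$$
\langle v,\mathcal Su\rangle=-\mathcal E(u,v),\qquad \langle v,\mathcal Av\rangle=0 \tag{2.5}
$$
for $u\in\mathcal D$ and Lipschitz $v$, where $v$ must vanish on $\partial D$ in the unconstrained case. By polarization, $\mathcal L_\alpha$ and $\mathcal L_{-\alpha}$ are adjoint on $\mathcal D$.

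We quote two textbook facts.

**(F1)** [10, Chapter IV, Theorems 5.2 and 5.3]. Let $D$ be a bounded $C^{2,\delta}$ domain, and let $a>0$ and $b$ be Hölder continuous on $\overline D$. Let $f$ be smooth and zero (respectively, constant) near $\partial D$. Then $\partial_tu=a\Delta u+b\cdot\nabla u$, $u_0=f$, has a solution in $C^{1,2}([0,\infty)\times\overline D)$ with zero Dirichlet (respectively, Neumann) data.

**(F2)** [5, Corollary 9.14]. If $\Omega\subset\mathbb R^d$ is a bounded $C^1$ domain, then $H^1(\Omega)$ embeds continuously in $L^{2d/(d-1)}(\Omega)$.

Fact (F1) concerns smooth data only. It justifies our differentiations and integrations by parts, and we take no estimate from it.

Our test functions are $\mathcal C=C_c^\infty(\mathbb R^d)$ or $\mathcal C=\mathbb R+C_c^\infty(K)$. In the first case, $B_N$ is always chosen to contain the supports involved. We will use the following observation twice.

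**(E)** Let $\mu$ be a probability measure on $E$ and let $p\in\{1,2\}$. If $\mu(f)\le C\|f\|_{L^p(\pi)}$ for all nonnegative $f\in\mathcal C$, then the same holds for all bounded Borel $f\ge0$.

Indeed, in the reflected case, letting $f\downarrow\mathbf 1_{\partial K}$ shows that $\mu(\partial K)=0$. In both cases we can then approximate in $L^p(\mu+\pi)$.

**Lemma 2.4.** *For $f,h\in\mathcal C$, let $u$ and $q$ be the solutions from (F1) of*
$$
\partial_tu=\mathcal L_\alpha u,\quad u_0=f,\qquad\qquad \partial_tq=\mathcal L_{-\alpha}q,\quad q_0=h .
$$
*Then $u_t=P_t^Df$ and*
$$
\langle h,P^D_tf\rangle=\langle q_t,f\rangle. \tag{2.6}
$$
*Moreover, $\pi$ is invariant.*

*Proof.* By Itô's formula, $u_{t-s}(X_s)$ stopped at $\tau$ is a martingale, so $u_t=P^D_tf$. By adjointness, $\langle q_s,u_{t-s}\rangle$ is constant in $s$, which gives (2.6).

If $f\ge0$, then $u_t\ge0$, so $\partial_nu_t\le0$ under either boundary condition. Hence
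$$
\frac d{dt}\pi(u_t)=\int_{\partial D}\pi a\,\partial_nu_t\,d\sigma\le0 .
$$
Letting $N\to\infty$ and using (E), we obtain $\pi P_t\le\pi$. Both are probability measures, so they are equal. $\square$

Consequently $P_t$ and $Q_t$ are contractions of $L^2(\pi)$, and $Q_{s+t}=Q_sQ_t=P_sQ_t=Q_sP_t$.

## 3. Non-Asymptotic Convergence Analysis

We prove one lemma for each of the three steps, beginning with the main one.

### 3.1. From $L^2$ bounds to pointwise bounds

**Lemma 3.1.** *For each $R>0$ there is a constant $C_R$ such that*
$$
|P_1f(x)|\le C_R\|f\|
$$
*for all bounded Borel $f$ and all $x\in E$ with $|x|\le R$.*

*Proof.* In the reflected case, enlarge $R$ so that $\overline K\subset B_R$, and put $\Omega=K$. Otherwise put $\Omega=B_{R+1}$ and take $N>R+1$.

Let $0\le h\in C_c^\infty(D\cap B_R)$ with $\pi(h)=1$, and let $q$ be as in Lemma 2.4. By (2.6), $q_t\ge0$ and $\pi(q_t)\le1$. For $0\le t\le1$, define
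$$
w_t(y)=\min\{1,\ t+(|y|-R)_+\},\qquad \theta=w^{d+1},\qquad v=\theta q .
$$
Then $v_0=0$ and $v_1=q_1$.

The function $t\mapsto\|v_t\|^2$ is Lipschitz. We differentiate it using (2.5) and the identities
$$
\nabla q\cdot\nabla(\theta^2q)=|\nabla v|^2-q^2|\nabla\theta|^2,\qquad \theta^2q\,\mathcal Aq=v\,\mathcal Av-q^2\theta\,\mathcal A\theta .
$$
For almost every $t$, this gives
$$
\frac12\frac d{dt}\|v\|^2+\mathcal E(v,v)
=\int\big(\theta\,\partial_t\theta+a|\nabla\theta|^2+\alpha\,\theta\,\mathcal A\theta\big)q^2\,d\pi
\le M\int_\Omega w^{2d}q^2\,d\pi, \tag{3.1}
$$
with $M=(d+1)^2\sup_\Omega(1+a+|\alpha c|)$. The inequality holds because $\theta\le w^d$, while $|\partial_t\theta|$ and $|\nabla\theta|$ are at most $(d+1)w^d\mathbf 1_\Omega$.

Put $p=2d/(d-1)$. Since $w^{2d}q^2=q^{2/(d+1)}v^{2d/(d+1)}$ and $\pi(q)\le1$, Hölder's inequality yields
$$
\int_\Omega w^{2d}q^2\,d\pi
\le\Big(\int_\Omega q\,d\pi\Big)^{\frac2{d+1}}\Big(\int_\Omega v^p\,d\pi\Big)^{\frac{d-1}{d+1}}
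\le\|v\|_{L^p(\Omega,\pi)}^{2d/(d+1)} .
$$
On $\Omega$, both $a$ and $\pi$ lie between positive constants. Thus (F2) gives
$$
\|v\|^2_{L^p(\Omega,\pi)}\le C_\Omega\big(\mathcal E(v,v)+\|v\|^2\big),
$$
where $C_\Omega$ depends only on $\Omega$, $a$ and $\pi$. Using $A^{d/(d+1)}B^{1/(d+1)}\le A+B$, we obtain
$$
M\int_\Omega w^{2d}q^2\,d\pi\le\mathcal E(v,v)+\|v\|^2+M^{d+1}C_\Omega^d .
$$
The energy now cancels in (3.1), leaving
$$
\frac12\frac d{dt}\|v\|^2\le\|v\|^2+M^{d+1}C_\Omega^d,\qquad v_0=0. \tag{3.2}
$$
Therefore $\|q_1\|^2\le(e^2-1)M^{d+1}C_\Omega^d=:C_R^2$. This constant depends on neither $h$ nor $N$.

For $f\in\mathcal C$, (2.6) now gives $|\langle h,P_1^Df\rangle|\le C_R\|f\|$. Since $P^D_1f$ is continuous on $\overline D$, we may let $h\pi$ tend weakly to $\delta_x$. Then let $N\to\infty$, and apply (E) to $\mu=P_1(x,\cdot)$. The claim follows from $|P_1f|\le P_1|f|$. $\square$

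### 3.2. Comparison with the reversible dynamics

The next lemma follows [9, Theorem 5]. In place of the log-convexity lemma of [15] we use its well-known dyadic case, which is the Cauchy–Schwarz inequality.

**Lemma 3.2.** *If $r$ is a TV rate for $\alpha=0$, then, for every choice of $D$,*
$$
r\operatorname{Var}_\pi(u)\le\mathcal E(u,u),\qquad u\in\mathcal D. \tag{3.3}
$$

*Proof.* When $\alpha=0$, we have $q_t=P_t^Dh$ in (2.6). Letting $N\to\infty$ shows that $P_t$, and hence $Q_t$, is symmetric.

Take $f\in C_c(E)$ with $\|f\|=1$, and put $m(t)=\langle f,Q_tf\rangle=\|Q_{t/2}f\|^2$. Then $m(t)^2\le\|Q_tf\|^2=m(2t)$. Also $m(t)\le Ae^{-rt}$ by (2.3), for a constant $A$ depending on $f$. Hence
$$
m(t)\le m(2^kt)^{2^{-k}}\le A^{2^{-k}}e^{-rt}\longrightarrow e^{-rt}\qquad(k\to\infty).
$$
By density, $\langle f,Q_tf\rangle\le e^{-rt}\|f\|^2$ for all $f\in L^2(\pi)$. For $f=u-\pi(u)$, this reads
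$$
\langle u,P_tu\rangle-\pi(u)^2\le e^{-rt}\operatorname{Var}_\pi(u),
$$
with equality at $t=0$.

Let $u\in C_c^2(E)$, with $\partial_nu=0$ in the reflected case. By Itô's formula, the left side has derivative $\langle u,\mathcal Su\rangle=-\mathcal E(u,u)$ at $t=0$. This proves the inequality in (3.3) for such $u$. On $\mathbb R^d$, mollification extends it to compactly supported Lipschitz functions, which include $\mathcal D$. $\square$

The last lemma is the energy argument of [9, Theorem 1], carried out on $D$.

**Lemma 3.3.** *If (3.3) holds for every $D$, then (2.2) holds for the given $\alpha$ with $C=1$.*

*Proof.* Let $f\in\mathcal C$ and $u_t=P_t^Df$. By (2.5) and (3.3),
$$
\frac d{dt}\|u_t\|^2=-2\mathcal E(u_t,u_t)\le-2r\|u_t\|^2+2r\,\pi(u_t)^2 .
$$
Multiply by $e^{2rt}$, integrate in time, and let $N\to\infty$. Since $\pi(u_s)\to\pi(P_sf)=\pi(f)$ boundedly, we get
$$
\|P_tf\|^2\le e^{-2rt}\|f\|^2+(1-e^{-2rt})\pi(f)^2 .
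$$
Equivalently, $\|Q_tf\|^2\le e^{-2rt}\operatorname{Var}_\pi(f)$. Finally, $\mathcal C$ is dense in $L^2(\pi)$. $\square$

*Proof of Theorem 2.2.* Invariance was proved in Lemma 2.4. Let $r$ be an $L^2$ rate. For $|f|\le1$, $|x|\le R$ and $t\ge1$, Lemma 3.1 gives
$$
|Q_tf(x)|=|P_1Q_{t-1}f(x)|\le C_R\|Q_{t-1}f\|\le C\,C_R\,e^{-r(t-1)} .
$$
For $t\le1$ we have $|Q_tf|\le2$. So $r$ is a TV rate, with prefactor at most $e^r\max\{2,C\,C_R\}$ on $\{|x|\le R\}$. In particular, $\rho_\alpha\ge\lambda_\alpha$.

Taking the supremum over $r$ in Lemma 3.2 shows that $\rho_0$ is finite and satisfies (3.3). By Lemma 3.3, $\rho_0$ is an $L^2$ rate, and therefore a TV rate, for the given $\alpha$. Thus
$$
\rho_\alpha\ge\lambda_\alpha\ge\rho_0 .
$$
The case $\alpha=0$ gives $\lambda_0=\rho_0$, which proves (2.4). The bound (2.3) for $r<\rho_\alpha$ holds by definition.

Now let $E=\overline K$. A locally bounded $g$ is then bounded by a constant $\mathcal K$. The ordinary Poincaré inequality on $K$ gives (3.3) for some $r>0$, so $\lambda_0>0$. If $r$ is a TV rate, then Lemma 3.1 gives, for bounded $f$,
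$$
\|Q_{t+1}f\|\le\sup|Q_tP_1f|\le\mathcal Ke^{-rt}\sup|P_1f|\le\mathcal K\,C_R\,e^{-rt}\|f\| .
$$
Hence $r$ is also an $L^2$ rate. $\square$

**Remark 3.4.** On $\overline K$ the weight is $w_t=t$, so $\nabla\theta=0$ and (3.1) holds with $M=d+1$. The constant in the bound $\mathrm{TV}(P_t(x,\cdot),\pi)\le\mathcal Ke^{-\rho_0t}$ can therefore be chosen independently of $\alpha$, $J$ and $\psi$.

**Remark 3.5.** The comparison (2.4) remains true if the definition of a TV rate allows any finite Borel function $g$. In Lemma 3.2, replace $C_c(E)$ by the bounded functions that vanish outside some set $\{g\le k\}$. These are also dense in $L^2(\pi)$.

## 4. An Explicit Example

We show that (2.3) can fail at $r=\rho_\alpha$. On $\mathbb R^2$, take
$$
U=U_0=\tfrac12(x_1^2+3x_2^2),\qquad\psi=e^{-U_0},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\alpha=\tfrac1{\sqrt3}.
$$
Then $a=1$, $\lambda_0=1$ and $b_\alpha(x)=-(2I+G)x$, where
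$$
G=\begin{pmatrix}-1&-\sqrt3\\1/\sqrt3&1\end{pmatrix},\qquad G^2=0 .
$$
Started from $x$, the variable $X_t$ is Gaussian with mean $e^{-2t}(x-tGx)$. Its covariance differs from that of $\pi$ by $O(t^2e^{-4t})$ as $t\to\infty$.

The TV distance is therefore at most $C(1+|x|)(1+t)e^{-2t}$, and it is of exact order $te^{-2t}$ whenever $Gx\ne0$. Thus $\rho_\alpha=2$, but no finite $g$ satisfies (2.3) with $r=2$.

## 5. Conclusion

The TV acceleration theorem for NALD and NRALD follows from the linear inequality (3.2) and two short $L^2$ arguments. The weight vanishes on the initial law, which removes the singularity of a point mass. It is also constant outside a ball, so only local bounds on the coefficients enter. For this reason the same computation covers heavy tails, unbounded circulations and reflecting boundaries.
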